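\documentclass[10pt,oneside]{article}
\usepackage{times,geometry,amsmath,amssymb,amsthm,enumitem,titlesec}
\usepackage{hyperref}
\titlelabel{\thetitle.\quad}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\n}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vph}{\varphi}
\newcommand{\de}{\delta}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Direct Proof of the HOLGRIM Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The HOLGRIM algorithm of Lyons and McLeod finds sparse approximations of
linear combinations of $\Lip(\gamma)$ functions. Their convergence theorem
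bounds its number of steps by a packing number of the data. We prove this
theorem, with the same constants, in under a page and from the definitions.
The pigeonhole principle singles out one linear functional at one step, and
Taylor's formula expresses it through functionals that have already been
matched. No sandwich theorem or separation lemma is needed. The proof also
allows several new points per step and a wider range of recombination errors.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}
\label{sec:intro}
A model given by a long linear combination of functions is expensive to
evaluate, so one would like to replace it by a short combination that behaves
in nearly the same way on the data. Two established tools for this are the
greedy selection of interpolation conditions \cite{BMNP04} and
\emph{recombination} \cite{LL12}, which removes terms while preserving finitely
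many linear measurements. Lyons and McLeod alternate the two in their
\emph{Greedy Recombination Interpolation Method} (GRIM) \cite{LM22}. In
\cite{LM24b} they adapt it to $\Lip(\gamma)$ functions \cite{Ste70} on a finite
subset $\Sigma$ of a finite-dimensional Banach space $V$. The resulting
algorithm is called HOLGRIM.

Their main result, the \emph{HOLGRIM Convergence Theorem} 10.1 in
\cite{LM24b}, says that HOLGRIM reaches a prescribed accuracy within $N$ steps,
where $N$ is the packing number of $\Sigma$ at an explicit scale $r$. The
proof runs as follows. Five lemmas (5.1--5.5 in \cite{LM24b}) translate in both
directions between operator norms and the scalar measurements made by the
algorithm. The \emph{Pointwise Lipschitz Sandwich Theorem} 3.11 and the
\emph{Pointwise Estimates Lemma} 7.1 of \cite{LM24a} spread operator norm
bounds from each selected point to a ball around it. The \emph{Point Separation
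Lemma} 9.1 of \cite{LM24b} deduces that the selected points are far apart, and
a case analysis of the stopping time finishes the argument. A precursor of the
result, also accompanied by sandwich theorems, appears in version 4 of
\cite{LM22}. We know of no other proof.

This article has two aims.

\medskip\noindent\textbf{MAIN GOALS}
\begin{enumerate}[label=(\arabic*)]
\item Prove the convergence theorem, with its original constants, without any
of these auxiliary results.
\item Cover every choice of parameters permitted by the algorithm.
\end{enumerate}

The simplification comes from staying with the scalar measurements, which are
all that the algorithm ever inspects. Among $N+1$ successive worst points, some
point $z$ lies within $r$ of an earlier point $p$. At that step the largest
error is the value of a single functional at $z$. By the definition of
$\Lip(\gamma)$, this functional is an explicit combination of functionals at
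$p$, which have been matched, plus a remainder. Thus termination follows from
estimating one real number. We need no estimate throughout a ball and no
separation invariant, and we pass from measurements to operator norms only
once, after the algorithm has stopped.

The ingredients have precedents. Bounding a functional through a nearby
combination of matched functionals is the idea behind Section 6 of
\cite{LM22}. Section 8 of \cite{LM24b} considers that route for HOLGRIM and
sets it aside, for lack of a link between distances in the dual space and
distances in $V$. Identity \eqref{eq:key} below is such a link. It is a
coordinate form of Taylor's formula, whose operator norm counterpart is Lemma
7.1 of \cite{LM24a}. Counting steps by a packing number is common to
\cite{LM22,LM24b}, and arguments of this kind are classical for cutting-plane
methods \cite{Kel60,MB09}. Our contribution is to combine these ideas so that
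the intermediate theory becomes unnecessary.

One convention deserves mention. The measurements depend on a choice of bases,
and Section 5 of \cite{LM24b} uses that both the basis vectors and their dual
functionals have norm one. The second property does not follow from the first,
although it can always be arranged. We state it explicitly, and show in Remark
\ref{rmk:bases} that the theorem is false without it.

In Section \ref{sec:lip} we recall $\Lip(\gamma)$ functions and the
approximation problem. In Section \ref{sec:funcs} we define the measurements.
In Section \ref{sec:alg} we describe the algorithm. In Section \ref{sec:conv}
we state the convergence theorem, discuss it, and prove it.

\section{Lipschitz Functions and Problem Formulation}
\label{sec:lip}
In this section we fix the setting, which is that of \cite{LM24b}. Let $V$ and
$W$ be real Banach spaces of finite dimensions $d\geq1$ and $c\geq1$, and let
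$\Sigma\subset V$ be finite and non-empty. The tensor powers of $V$ carry
\emph{admissible} norms: permutations of the factors are isometries, and
\begin{equation}
\label{eq:admissible}
\|x\otimes y\|\leq\|x\|\,\|y\|
\qquad\text{and}\qquad
\|x^*\otimes y^*\|\leq\|x^*\|\,\|y^*\|
\end{equation}
for all $x\in V^{\otimes j}$, $y\in V^{\otimes n}$,
$x^*\in(V^{\otimes j})^*$ and $y^*\in(V^{\otimes n})^*$. We put
$V^{\otimes0}:=\R$ and give linear maps their operator norms. Fix $\gamma>0$,
and let $k$ be the integer with $k<\gamma\leq k+1$.

\begin{definition}[$\Lip(\gamma,\Sigma,W)$ functions]
An element of $\Lip(\gamma,\Sigma,W)$ is a tuple
$\psi=(\psi^{(0)},\ldots,\psi^{(k)})$ in which $\psi^{(j)}$ assigns to each
$z\in\Sigma$ a symmetric linear map $\psi^{(j)}(z):V^{\otimes j}\to W$. Its
remainders are defined, for $p,z\in\Sigma$ and $v\in V^{\otimes j}$, by
\begin{equation}
\label{eq:taylor}
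\psi^{(j)}(z)[v]=\sum_{n=0}^{k-j}\frac1{n!}\,
\psi^{(j+n)}(p)\big[v\otimes(z-p)^{\otimes n}\big]+R^\psi_j(p,z)[v].
\end{equation}
Its norm $\|\psi\|$ is the least constant such that, for all $0\leq j\leq k$
and $p,z\in\Sigma$,
\begin{equation}
\label{eq:lip}
\|\psi^{(j)}(z)\|\leq\|\psi\|
\qquad\text{and}\qquad
\|R^\psi_j(p,z)\|\leq\|\psi\|\,\|z-p\|^{\gamma-j}.
\end{equation}
\end{definition}

We are given non-zero functions $f_1,\ldots,f_\n\in\Lip(\gamma,\Sigma,W)$,
bounds $A_i\geq\|f_i\|$, and non-zero real coefficients $a_1,\ldots,a_\n$. Set
\begin{equation}
\vph:=\sum_{i=1}^{\n}a_if_i
\qquad\text{and}\qquad
C:=\sum_{i=1}^{\n}|a_i|A_i .
\end{equation}
Given $\ep>0$ and $q\in\{0,\ldots,k\}$, the problem is to find a combination
$u$ of few of the $f_i$ such that
\begin{equation}
\Lambda^q_{\vph-u}(z):=\max_{0\leq j\leq q}
\big\|\vph^{(j)}(z)-u^{(j)}(z)\big\|\leq\ep
\qquad\text{for every }z\in\Sigma .
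\end{equation}

\section{Coordinates Via Linear Functionals}
\label{sec:funcs}
In this section we define the measurements made by the algorithm. Fix bases
$v_1,\ldots,v_d$ of $V$ and $w_1,\ldots,w_c$ of $W$ which, with their dual
bases, satisfy
\begin{equation}
\label{eq:auerbach}
\|v_i\|=\|v_i^*\|=\|w_s\|=\|w_s^*\|=1
\qquad\text{for all }i\text{ and }s.
\end{equation}
Such bases exist by Auerbach's classical argument (see \cite{Tay47}). Choose
unit vectors maximising $|\det(v_1,\ldots,v_d)|$. Replacing $v_i$ by a unit
vector $x$ multiplies the determinant by $v_i^*(x)$, so $|v_i^*(x)|\leq1$. The
same applies to $W$.

For a word $I=i_1\ldots i_j$ of length $|I|=j$ in the letters $1,\ldots,d$,
write $v_I:=v_{i_1}\otimes\cdots\otimes v_{i_j}$ and
$v_I^*:=v^*_{i_1}\otimes\cdots\otimes v^*_{i_j}$. The empty word gives $1$ in
both cases. The $d^j$ words of length $j$ index a basis of $V^{\otimes j}$ and
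its dual basis, and \eqref{eq:admissible} gives
\begin{equation}
\label{eq:words}
\|v_I\|\leq1\qquad\text{and}\qquad\|v_I^*\|\leq1 .
\end{equation}
For $z\in\Sigma$ and $0\leq l\leq k$ define
\begin{equation}
\de_{z,I,s}(\psi):=w_s^*\big(\psi^{(|I|)}(z)[v_I]\big)
\qquad\text{and}\qquad
\cT_{z,l}:=\{\de_{z,I,s}:|I|\leq l,\ 1\leq s\leq c\}.
\end{equation}
By symmetry $\de_{z,I,s}$ does not depend on the order of the letters of $I$.
Hence these are the sets $\cT_{z,l}$ of \cite{LM24b}, where only non-decreasing
words are listed, and
\begin{equation}
\#\cT_{z,k}\leq cD
\qquad\text{for}\qquad
D:=\sum_{j=0}^k\binom{d+j-1}{j}.
\end{equation}

\section{The HOLGRIM Algorithm}
\label{sec:alg}
In this section we recall the algorithm from Section 6 of \cite{LM24b}. Besides
$\ep$ and $q$, its parameters are a recombination error $\ep_0\geq0$, a maximum
number of steps $M$, and batch sizes $k_1,\ldots,k_M\in\Z_{\geq1}$. Put
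\begin{equation}
\theta:=\frac{\ep}{cd^q},\qquad
\theta_0:=\frac{\ep_0}{cd^k},\qquad
E[u]:=\max\big\{|\sigma(\vph-u)|:z\in\Sigma,\ \sigma\in\cT_{z,q}\big\}.
\end{equation}
We call $z$ a \emph{worst point} for $u$ if some $\sigma\in\cT_{z,q}$ attains
this maximum. Normalise by $h_i:=\sgn(a_i)f_i/A_i$ and $\alpha_i:=|a_i|A_i>0$,
so that
\begin{equation}
\label{eq:normalise}
\|h_i\|\leq1,\qquad\vph=\sum_i\alpha_ih_i,\qquad\sum_i\alpha_i=C.
\end{equation}

\medskip\noindent\textbf{HOLGRIM Recombination Step}

\noindent Given $P\subset\Sigma$, return $u=\sum_ib_ih_i$ with the following
properties.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item\label{R1} The weights $b_i$ are non-negative with sum $C$, and at most
$1+cD\,\#P$ of them are non-zero.
\item\label{R2} $|\sigma(\vph-u)|\leq\theta_0$ for every $p\in P$ and
$\sigma\in\cT_{p,k}$.
\end{enumerate}

Recombination achieves this, even for $\theta_0=0$, by Carath\'eodory's
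elimination \cite{Car11,LL12}. List the values $\sigma(h_i)$ of the functionals
in \ref{R2}, followed by a $1$, as a vector $H_i$ with at most $1+cD\,\#P$
entries. Start from $b=\alpha$. While more than $1+cD\,\#P$ weights are
positive, there is a non-trivial relation $\sum_i\lambda_iH_i=0$ supported on
their indices. Since $\sum_i\lambda_i=0$, some $\lambda_i$ is positive. Replace
$b$ by $b-\tau\lambda$, where $\tau:=\min\{b_i/\lambda_i:\lambda_i>0\}$. This
preserves non-negativity and $\sum_ib_iH_i$, and makes another weight vanish.

\medskip\noindent\textbf{HOLGRIM}

\noindent Start from $\Sigma_0:=\varnothing$ and $u_0:=0$. For $t=1,2,\ldots$,
step $t$ is as follows.
\begin{enumerate}[label=(\Alph*)]
\item\label{A} Form $\Sigma_t$ by adding to $\Sigma_{t-1}$ a worst point for
$u_{t-1}$ and $k_t-1$ further points of $\Sigma$.
\item Obtain $u_t$ from the \textbf{HOLGRIM Recombination Step} with
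$P:=\Sigma_t$.
\item If $E[u_t]\leq\theta$ or $t=M$, stop and return $u_t$.
\end{enumerate}

In \cite{LM24b} the further points in \ref{A} are chosen greedily, and $u_t$ is
the best outcome of $s_t$ runs of recombination on shuffled equations. We allow
any further points and any $u_t$ satisfying \ref{R1} and \ref{R2}, so those
choices are included.

\section{The HOLGRIM Convergence Theorem}
\label{sec:conv}
In this section we state the theorem, comment on its hypotheses, and prove it.

\begin{theorem}[\textbf{HOLGRIM Convergence}; cf.\ Theorem 10.1 in
\cite{LM24b}]
\label{thm:main}
In the setting of Sections \ref{sec:lip}--\ref{sec:alg}, suppose that
\begin{equation}
\label{eq:r}
0\leq\ep_0<\frac{\ep}{cd^q}
\qquad\text{and}\qquad
r:=\sup\Big\{\lambda>0:
2C\lambda^{\gamma-q}+\ep_0e^\lambda\leq\frac{\ep}{cd^q}\Big\}.
\end{equation}
Let $N$ be the largest number of points of $\Sigma$ whose pairwise distances
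all exceed $r$, and assume that $N\leq M$.

Then \textbf{HOLGRIM} stops after $m$ steps for some $m\in\{1,\ldots,N\}$.
With $Q_m:=1+(k_1+\cdots+k_m)cD$, there are coefficients
$c_1,\ldots,c_{Q_m}\in\R$ and indices $e(1),\ldots,e(Q_m)\in\{1,\ldots,\n\}$
such that the returned function $u$ satisfies
\begin{equation}
\label{eq:conclusion}
u=\sum_{l=1}^{Q_m}c_lf_{e(l)},\qquad
\sum_{l=1}^{Q_m}|c_l|A_{e(l)}=C,\qquad
\max_{z\in\Sigma}\Lambda^q_{\vph-u}(z)\leq\ep .
\end{equation}
If all the $a_i$ are positive, then all the $c_l$ are non-negative.

More generally, the same conclusions hold if \eqref{eq:r} is replaced by the
assumption that $\ep_0\geq0$ and $r>0$ satisfy
\begin{equation}
\label{eq:budget}
2Cr^{\gamma-q}+\theta_0\sum_{n=0}^k\frac{(dr)^n}{n!}\leq\theta .
\end{equation}
\end{theorem}

\begin{remark}
Theorem 10.1 in \cite{LM24b} is the case of \eqref{eq:r} in which $k_t=s_t=1$
for every $t$ and $M$ is $\min\{(\n-1)/(cD),\#\Sigma\}$, rounded down. There
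$Q_m=1+mcD$. Condition \eqref{eq:budget} has a solution $r>0$ exactly when
$\theta_0<\theta$, that is, when $\ep_0<d^{k-q}\ep$. It therefore covers the
whole range $\ep_0\in[0,\ep)$ for which the algorithm is defined in
\cite{LM24b}.
\end{remark}

\begin{remark}
\label{rmk:bases}
This remark is not used in the proof. It shows that neither condition on the
dual bases in \eqref{eq:auerbach} can be omitted. Call $(1,0)$,
$(\sqrt{255}/16,1/16)$ the \emph{skew basis} of Euclidean $\R^2$; both vectors
have norm one. In both examples $\Sigma=\{x,y\}$ with $\|x-y\|=1$, and
$a_i=A_i=1$, $\ep_0=0$, $k_t=1$ and $M=2=(\n-1)/(cD)$.
\begin{enumerate}[label=(\roman*)]
\item Take $V=\R^2$ with the skew basis, $W=\R$, $\gamma=2$, $q=1$, $\ep=1$
and $\n=7$. Then $\theta=1/2$, $r=1/28$ and $N=2$. Let $\pi_1,\pi_2$ be the
standard coordinate functionals. Let $f_1,f_2,f_3$ vanish at $y$, with
$(f_i^{(0)},f_i^{(1)})$ equal at $x$ to $(1,0)$, $(0,\pi_1)$, $(0,\pi_2)$. Let
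$f_4,\ldots,f_7$ vanish at $x$ and equal $(0,\pm\pi_2)$, $(0,\pm\pi_2/2)$ at
$y$. As $\vph$ vanishes at $y$, the first step selects $x$. Now \ref{R2}
forces $b_1=b_2=b_3=1$, and \ref{R1} forces $\vph-u_1=-4f_i$ for one $i\geq4$.
Thus $E[u_1]\leq1/4$ and $u_1$ is returned, although
$\Lambda^1_{\vph-u_1}(y)\geq2>\ep$.
\item Take $V=\R$, $W=\R^2$ with the skew basis, $\gamma=1$, $q=0$, $\ep=20$
and $\n=5$. Then $\theta=10$, $r=1$ and $N=1$. Let $f_1,f_2$ vanish at $y$ and
equal $w_1,w_2$ at $x$. Let $f_3,f_4,f_5$ vanish at $x$ and equal $(0,1)$,
$(0,-1/3)$, $(0,-2/3)$ at $y$. As before, $\vph-u_1=-3f_i$ for one $i\geq3$.
Thus $E[u_1]\geq16>\theta$, and the algorithm takes more than $N$ steps.
\end{enumerate}
For arbitrary bases of unit vectors only the constants change. Put
$\kappa:=\sum_i\|v_i^*\|$ and $\kappa':=\max_s\|w_s^*\|$. The proof below then
applies with $2C\kappa'$ and $\kappa r$ in place of $2C$ and $dr$ in
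\eqref{eq:budget}, and gives the accuracy $(\kappa/d)^q\ep$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under \eqref{eq:r}, continuity gives $0<r<\infty$ and
$2Cr^{\gamma-q}+\ep_0e^r=\theta$. Since $\theta_0d^n\leq\ep_0$ for $n\leq k$,
this implies \eqref{eq:budget}. So we assume only \eqref{eq:budget}.

\medskip\noindent\emph{Termination.}
We claim that the algorithm finds $E[u_m]\leq\theta$ at some step $m\leq N$.
Suppose not. As $N\leq M$, it then computes $u_1,\ldots,u_N$. For
$0\leq t\leq N$ let $z_t$ be a worst point for $u_t$, namely the one added at
step $t+1$ when $t<N$. By the definition of $N$ there are $0\leq t<m\leq N$
with $\|z_m-z_t\|\leq r$.

Put $p:=z_t$, $z:=z_m$ and $g:=\vph-u_m$. Then $p\in\Sigma_m$, and
$\|g\|\leq2C$ by \eqref{eq:normalise} and \ref{R1}. Since $z$ is a worst point,
$E[u_m]=|\de_{z,I,s}(g)|$ for some $s$ and some word $I$ of length $j\leq q$.

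If $r>1$, then $E[u_m]\leq\|g\|\leq2Cr^{\gamma-q}\leq\theta$. If $r\leq1$,
expand $(z-p)^{\otimes n}=\sum_{|J|=n}x_Jv_J$. Each $x_J$ is a product of $n$
coordinates $v_i^*(z-p)$, so $|x_J|\leq r^n$. Taking $v=v_I$ in
\eqref{eq:taylor} and applying $w_s^*$ gives
\begin{equation}
\label{eq:key}
\de_{z,I,s}(g)=w_s^*\big(R^g_j(p,z)[v_I]\big)
+\sum_{n=0}^{k-j}\frac1{n!}\sum_{|J|=n}x_J\,\de_{p,IJ,s}(g),
\end{equation}
where $IJ$ is the concatenated word. By \eqref{eq:lip}, \eqref{eq:auerbach}
and \eqref{eq:words}, the first term has modulus at most
$2Cr^{\gamma-j}\leq2Cr^{\gamma-q}$. By \ref{R2}, each $\de_{p,IJ,s}(g)$ has
modulus at most $\theta_0$. There are $d^n$ words of length $n$, so
\[
E[u_m]\leq2Cr^{\gamma-q}+\theta_0\sum_{n=0}^k\frac{(dr)^n}{n!}\leq\theta .
\]
Both cases contradict our supposition. Hence the algorithm stops at a step
$m\leq N$ and returns $u=u_m$ with $E[u]\leq\theta$.

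\medskip\noindent\emph{Accuracy.}
For any $z\in\Sigma$, $j\leq q$ and $v\in V^{\otimes j}$, expansion in the
bases gives
\[
(\vph-u)^{(j)}(z)[v]=\sum_{|I|=j}\sum_{s=1}^c
v_I^*(v)\,\de_{z,I,s}(\vph-u)\,w_s .
\]
By \eqref{eq:auerbach} and \eqref{eq:words}, each of the $cd^j$ terms has norm
at most $\theta\|v\|$. Thus $\Lambda^q_{\vph-u}(z)\leq cd^q\theta=\ep$.

\medskip\noindent\emph{Coefficients.}
We have $u=\sum_i\big(\sgn(a_i)b_i/A_i\big)f_i$. Since
$\#\Sigma_m\leq k_1+\cdots+k_m$, \ref{R1} shows that at most $Q_m$ of these
coefficients are non-zero. List them as $c_l$, with indices $e(l)$, padding with
zeros if necessary. Then $\sum_l|c_l|A_{e(l)}=\sum_ib_i=C$, and every $c_l$ is
non-negative if every $a_i$ is positive.
\end{proof}

\begin{thebibliography}{BMNP04}
\small

\bibitem[BMNP04]{BMNP04}
M.~Barrault, Y.~Maday, N.~C.~Nguyen and A.~T.~Patera,
\emph{An `empirical interpolation' method: application to efficient
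reduced-basis discretization of partial differential equations},
C.~R. Math. Acad. Sci. Paris \textbf{339} (2004), 667--672.

\bibitem[Car11]{Car11}
C.~Carath\'eodory,
\emph{\"Uber den Variabilit\"atsbereich der Fourier'schen Konstanten von
positiven harmonischen Funktionen},
Rend. Circ. Mat. Palermo \textbf{32} (1911), 193--217.

\bibitem[Kel60]{Kel60}
J.~E.~Kelley, Jr.,
\emph{The cutting-plane method for solving convex programs},
J. Soc. Indust. Appl. Math. \textbf{8} (1960), 703--712.

\bibitem[LL12]{LL12}
C.~Litterer and T.~Lyons,
\emph{High order recombination and an application to cubature on Wiener space},
Ann. Appl. Probab. \textbf{22} (2012), 1301--1327.

\bibitem[LM22]{LM22}
T.~Lyons and A.~D.~McLeod,
\emph{Greedy Recombination Interpolation Method (GRIM)},
arXiv:2205.07495, version of March 2024. Version 4 (January 2023) is titled
\emph{Generalised Recombination Interpolation Method (GRIM)}.

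\bibitem[LM24a]{LM24a}
T.~Lyons and A.~D.~McLeod,
\emph{Higher order Lipschitz Sandwich theorems},
J. London Math. Soc. (2025), doi:10.1112/jlms.70121; arXiv:2404.06849.

\bibitem[LM24b]{LM24b}
T.~Lyons and A.~D.~McLeod,
\emph{Higher Order Lipschitz Greedy Recombination Interpolation Method
(HOLGRIM)}, arXiv:2406.03232 (2024).

\bibitem[MB09]{MB09}
A.~Mutapcic and S.~Boyd,
\emph{Cutting-set methods for robust convex optimization with pessimizing
oracles}, Optim. Methods Softw. \textbf{24} (2009), 381--406.

\bibitem[Ste70]{Ste70}
E.~M.~Stein,
\emph{Singular Integrals and Differentiability Properties of Functions},
Princeton University Press, 1970.

\bibitem[Tay47]{Tay47}
A.~E.~Taylor,
\emph{A geometric theorem and its application to biorthogonal systems},
Bull. Amer. Math. Soc. \textbf{53} (1947), 614--616.

\end{thebibliography}
\end{document}
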